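\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jolt}{\texttt{JOLT}}
\newcommand{\regret}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{JOLT: Jump-Opportunistic Learning and Tracking\\[4pt]
\large The optimal regret of bandit quadratic tracking under every drift law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
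A player tracks a random walk. It pays a squared switching cost and a quadratic hitting cost with an unknown matrix, and it observes the hitting cost only up to bounded adversarial noise. We determine how much regret each drift distribution forces. For positive definite costs and \emph{every} centered law with finite, nonsingular covariance, an explicit functional of the law gives the minimax regret to within one logarithmic factor. A single algorithm, \jolt{}, attains it without knowing the law. For rotation-invariant laws the characterization is tight up to constants. Heavy tails turn out to make learning easier. With tail index $\alpha>2$ and rotation-invariant drift, the optimal regret is bounded for $\alpha<4$, of order $\log T$ for $\alpha=4$, and of order $T^{\min\{1-4/\alpha,\,1/3\}}$ for $\alpha>4$. We also find the exact exponents for independent coordinates and for rank-deficient costs. Both differ from the above.
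\end{abstract}

\section{Introduction}

Controllers for cooling systems, power grids and wind farms follow a moving set point. Moving is expensive, the penalty for lagging must be learned during operation, and the set point often moves in bursts. Bhuyan, Mukherjee and Wierman \cite{scale} modeled this as smoothed online quadratic optimization with an unknown curvature matrix $A$ and bandit feedback. Their aim was a theory of learning and control that goes past sub-Gaussian disturbances. Their algorithm \texttt{SCaLE} explores and then commits. It has regret $O(T^{1/2})$ when $A$ has full rank and $O(T^{2/3})$ otherwise.

These bounds see the drift only through its covariance. When $A$ is known, nothing else about the drift matters \cite{bmw24}. When $A$ is unknown, the experiments of \cite{scale} suggest that the tails matter a great deal: gradient learners that use the feedback gathered while tracking do well under Gaussian drift and break down under Cauchy drift. That paper asks whether such feedback can be put to use, and whether designed exploration is necessary. Both are cases of one question.

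\begin{quote}
\textit{Given the distribution of the drift, what is the least possible price of not knowing the cost? Can a single algorithm pay that price for all distributions at once?}
\end{quote}

\noindent\textbf{Challenges.} An error $\Delta$ in $A$ costs about $\|\Delta\|^2$ per round. At tracking error $e$, it changes the feedback by $\frac12e^\top\Delta e$. A large jump of the set point is therefore a precise measurement, and the benchmark pays for that jump too. There are two obstacles to using this.

\paragraph{(i) Jumps have blind spots.} The jumps may keep $e^\top\Delta e$ small while $\Delta e$ is large. A small deliberate probe $p$ then creates the large signal $p^\top\Delta e$, but only if it is played right after a jump. The optimal player thus mixes free measurements, ordinary probes, and probes amplified by jumps.

\paragraph{(ii) Useful jumps must be recognized online.} The law is unknown and may have a different, irregular tail in every direction. The player must pick a bounded number of jumps per doubling of time that cover all directions, with no moment beyond the second.

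\medskip\noindent\textbf{Contributions.}

\noindent(a) \textit{A characterization for every law.} We define a functional $\gamma_A(n)$ of the drift law. \jolt{} has regret $O(1+\sum_{2^k\le T}\gamma_A(2^k))$ (Theorem~\ref{thm:upper}). No algorithm beats the largest term of this sum, even if it knows the law and a small ball containing $A$ (Theorem~\ref{thm:lower}).

\noindent(b) \textit{Exact rates.} For every rotation-invariant law we find the minimax regret up to constants, and we decide when it is bounded (Theorem~\ref{thm:iso}). Table~\ref{tab} lists the rates for power laws.

\noindent(c) \textit{The effect of rank.} We determine the minimax regret for rank-deficient costs under isotropic power laws (Theorem~\ref{thm:rank}). Rank deficiency changes the order of the regret exactly when $\alpha<6$.

\noindent(d) \textit{Infinite variance.} Under isotropic Cauchy drift, the total squared distance between \jolt{} and the controller that knows $A$ is almost surely finite over an infinite horizon (Proposition~\ref{prop:cauchy}).

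\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Drift and cost & $2<\alpha<4$ & $\alpha=4$ & $4<\alpha<6$ & $\alpha\ge6$\\
\midrule
Isotropic, full rank & $1$ & $\log T$ & $T^{1-4/\alpha}$ & $T^{1/3}$\\
Independent coordinates, full rank & $T^{1/2-1/\alpha}$ & $T^{1/4}$ & $T^{1/2-1/\alpha}$ & $T^{1/3}$\\
Isotropic, rank $1\le r<d$ & $T^{(\alpha-2)/(2\alpha-2)}$ & $T^{1/3}$ & $T^{1/3}$ & $T^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for tail index $\alpha$ and $d\ge2$. All entries are tight up to constants.}
\label{tab}
\end{table}

\section{Model and Preliminaries}

Starting from $x_0=v_0$, in each round $t\le T$ the player sees $v_t\in\R^d$, chooses $x_t\in\R^d$, and pays
\[
\tfrac12(x_t-v_t)^\top A(x_t-v_t)+\tfrac12\|x_t-x_{t-1}\|^2 .
\]
Here $\|\cdot\|$ is the Euclidean or Frobenius norm. Fix $0<\mu<L$. Let $\cA_r$ be the set of positive semidefinite matrices of rank $r$ whose nonzero eigenvalues lie in $[\mu,L]$. The letter $\Delta$ always denotes a symmetric matrix, $D=d(d+1)/2$, and $q=1/(1+\mu)$.

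\begin{definition}
The \textbf{drift law} $F$ is the common law of the independent increments $w_t=v_{t-1}-v_t$. Except in Proposition~\ref{prop:cauchy}, it has mean zero and finite covariance $\Sigma$.
\end{definition}

\begin{definition}
Write $e_t=x_t-v_t$. The \textbf{bandit feedback} is $y_t=\frac12e_t^\top Ae_t+\eta_t$, where $|\eta_t|\le\bar\eta$ and $\bar\eta>0$. The noise may depend on $A$ and on everything up to and including $x_t$.
\end{definition}

\begin{definition}
The \textbf{dynamic regret} $\regret_T$ is the player's expected cost minus that of the best online policy that knows $A$. The \textbf{minimax regret} $R_T^*(\cB,F)$ is the infimum, over randomized algorithms that know $F,T,\cB,\bar\eta$, of the supremum of $\regret_T$ over $A\in\cB$ and over the noise.
\end{definition}

This is the model of \cite{scale}, with their martingale specialized to a random walk so that it has a single drift law.

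Let $c(a)\in(0,1]$ solve $c+1/c=2+a$. Let $C(A)$ be obtained by applying $c$ to the eigenvalues of $A$, and write $C=C(A)$. On the range of $A$, its eigenvalues lie in $[1/(2+L),q]$. On the kernel it is the identity. The stationary form of the optimal policy \texttt{LAI} of \cite{bmw24} has tracking error
\[
e_0^\circ=0,\qquad e_t^\circ=C(e_{t-1}^\circ+w_t).
\]
For any player, put
\[
z_t=e_{t-1}+w_t,\qquad u_t=e_t-Cz_t,\qquad U_T=\sum_{t\le T}\E\|u_t\|^2 .
\]
The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $K$ involve constants that depend on $d,\mu,L,\bar\eta$ and an upper bound on $\tr\Sigma$. In lower bounds they may also depend on $\lambda_{\min}(\Sigma)$ and $\cB$. Only in the statements about power laws do they depend on $F$ in any other way. We do not optimize the dependence on $d$.

\begin{proposition}\label{prop:reduce}
For $A,A'\in\cA_r$ and every player, $1+\regret_T\asymp1+U_T$ and $\|C(A)-C(A')\|\asymp\|A-A'\|$.
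\end{proposition}

The proof is in Appendix~\ref{app:reduce}. From now on we work with $U_T$.

\section{Algorithms and Regret Guarantees}

\subsection{The Price of a Drift Law}

Up to constants, the largest signal about $\Delta$ that a probe of size $\rho$ can produce at tracking error $e$ is
\[
N_\rho(\Delta,e)=|e^\top\Delta e|+2\rho\|\Delta e\|+\rho^2\|\Delta\| .
\]
Expanding the square shows that
\begin{equation}\label{eq:N}
N_\rho(\Delta,e')\le N_{\rho+\|e'-e\|}(\Delta,e),\qquad N_{\lambda\rho}\le\lambda^2N_\rho\quad(\lambda\ge1).
\end{equation}
For $A\in\cA_d$, with $\med$ denoting the smallest median, define
\begin{equation}\label{eq:gamma}
s_A(n,\rho)=\inf_{\|\Delta\|=1}\med\Big[\max_{t\le n}N_\rho(\Delta,e_t^\circ)\Big],\qquad
\gamma_A(n)=\inf_{\rho\ge0}\Big\{\rho^2+\frac{n}{(1+s_A(n,\rho))^2}\Big\}.
\end{equation}
Thus $s_A$ is the signal available within $n$ rounds about the least visible error. The quantity $\gamma_A$ adds the price of one probe to the price of living with the remaining error for $n$ rounds. Neither refers to a learning algorithm. Since $s_A\ge\rho^2$, we always have $\gamma_A(n)\le2n^{1/3}$.

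\subsection{The \jolt{} Algorithm}

A \emph{spanner} of a compact set in a finite-dimensional space is a linearly independent subset that expresses every element with coefficients in $[-1,1]$. One always exists: take a subset of maximal volume within the span \cite{ak}.

\jolt{} (Algorithm~\ref{alg:jolt}) works in epochs of doubling length. It fits $A$ by minimizing the largest residual and tracks as if the fit were correct. It adds a burst of $m_0=d(D+1)$ probes at the start of each epoch and after each flagged increment. The routine \texttt{Flag} marks an increment that leaves the ellipsoid built from earlier flags, at most $J=3\cdot10^4d^2$ times per epoch. The probe size is set so that one probe costs about as much as an epoch at the current accuracy. The algorithm does not use $F$, $T$ or $\bar\eta$.

\begin{algorithm}[h]
\caption{\jolt{}$(\mu,L)$, with $\bar e_0=0$}\label{alg:jolt}
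\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$, with $n=2^k$,}
\STATE $\hat A\gets\argmin_{A'\in\cA_d}\max_{s<n}|y_s-\frac12e_s^\top A'e_s|$
\STATE $\kappa_k\gets\max\{1,\ \min_{\|\Delta\|=1}\max_{s<n}|e_s^\top\Delta e_s|\}$;\quad $\rho_k\gets\sqrt n/\kappa_k$;\quad start \texttt{Flag}$(n)$
\FOR{$t=n,\dots,2n-1$}
\STATE pass $w_t$ to \texttt{Flag};\quad $\bar e_t\gets C(\hat A)(\bar e_{t-1}+w_t)$
\IF{$t<n+m_0$, or a round of this epoch in $(t-m_0,t]$ is flagged}
\STATE play $x_t=v_t+\bar e_t+\rho_k\xi_t$ with a fresh $\xi_t\sim\mathcal N(0,I)$
\ELSE
\STATE play $x_t=v_t+\bar e_t$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\texttt{Flag}$(n)$, with the epoch's rounds renumbered $1,\dots,n$}
\begin{algorithmic}[1]
\STATE wait $n_0=\lfloor n/(200d)\rfloor$ rounds; take a spanner $(b_i)$ of $w_1,\dots,w_{n_0}$; set $W\gets\frac1{2d^3}\sum_ib_ib_i^\top$
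\FOR{$n_0<t\le n-n_0$}
\IF{$w_tw_t^\top\not\preceq W$ and fewer than $J$ rounds are flagged}
\STATE flag $t$;\quad $W\gets W+w_tw_t^\top$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every drift law, every $A\in\cA_d$ and every $T$,
\[
\regret_T^{\jolt}\lesssim1+\sum_{k:\,2^k\le T}\gamma_A(2^k).
\]
\end{theorem}

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\cB\subseteq\cA_d$ be convex with nonempty interior. For every drift law with $\Sigma\succ0$,
\[
1+R_T^*(\cB,F)\gtrsim\sup_{A\in\cB}\max_{n\le T}\gamma_A(n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The set $\cB$ may be any fixed ball, however small. Hence \jolt{} is locally minimax to within a factor $O(\log T)$, for all such laws at once. The logarithm cannot be removed from this comparison of functionals: in the next section the minimax regret sometimes has the order of the maximum, and sometimes exceeds it by a factor $\log T$.

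\section{Case Studies}

An \emph{isotropic power law} of index $\alpha$ is a rotation-invariant law with density $\asymp(1+\|w\|)^{-d-\alpha}$. The multivariate Student law is an example. A \emph{product power law} has independent coordinates, each a one-dimensional power law of this kind. Proofs for this section are in Appendices~\ref{app:cases} and~\ref{app:rank}.

\paragraph{Rotation-invariant drift.} Here only the size of the largest jump matters. Define the quantile $Q(t)=\inf\{x\ge0:\P(\|w_1\|>x)\le1/t\}$.

\begin{theorem}\label{thm:iso}
Let $F$ be rotation-invariant with $\Sigma\succ0$, and let $\cB$ be as in Theorem~\ref{thm:lower}. Then
\[
1+R_T^*(\cB,F)\asymp\Phi_T:=\inf_{b\ge1}\Big\{b+\sum_{t\le T}\frac1{(b+Q(t)^2)^2}\Big\},
\]
and \jolt{} has regret $O(\Phi_T)$. In particular, the minimax regret is bounded in $T$ if and only if $\sum_t(1+Q(t))^{-4}<\infty$.
\end{theorem}

Substituting $Q(t)\asymp t^{1/\alpha}$ for $t\ge2$ gives the first row of Table~\ref{tab}. Gaussian drift gives $T^{1/3}$, the worst possible order.

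\paragraph{Independent coordinates.} The marginal distributions do not determine the regret. With independent coordinates, large jumps follow the axes and can miss the off-diagonal entries of $A$. The rate is then set by amplified probes.

\begin{corollary}\label{cor:product}
For $d\ge2$ and a product power law of index $\alpha>2$, we have $1+R_T^*(\cA_d,F)\asymp T^{\min\{1/2-1/\alpha,\,1/3\}}$. \jolt{} attains this rate.
\end{corollary}

\paragraph{Rank-deficient settings.} The benchmark wanders freely in $\ker A$, so the player must locate this subspace very accurately. The optimal strategy travels far along the estimated kernel and waits there for a jump.

\begin{theorem}\label{thm:rank}
Let $1\le r<d$, let $F$ be an isotropic power law of index $\alpha>2$, and let $\beta=\min\{\alpha,4\}$. Then
\[
1+R_T^*(\cA_r,F)\asymp T^{(\beta-2)/(2\beta-2)}.
\]
\end{theorem}

The algorithm for this theorem is separate from \jolt{}. It uses $r$, $\alpha$ and $T$.

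\paragraph{Cauchy drift.} Expected costs are infinite when $\alpha\le2$, but trajectories can still be compared.

\begin{proposition}\label{prop:cauchy}
Let $A\in\cA_d$ and let $F$ be an isotropic power law of index $0<\alpha<4$. Then \jolt{} satisfies $\sum_{t=1}^\infty\|e_t-e_t^\circ\|^2<\infty$ almost surely. This remains true if all probes are removed.
\end{proposition}

For isotropic Cauchy drift, then, designed exploration is unnecessary. The data collected by tracking are enough, provided they are fitted appropriately.

\section{Epoch-wise Regret Analysis}

\subsection{Proof Sketch}

Epoch $k$ costs $O(\rho_k^2)$. The main step is that, with high constant probability, a bounded number of probes collects a constant fraction of the best available signal about \emph{every} $\Delta$. This makes $\rho_k$ self-correcting. If it exceeds the optimizer in \eqref{eq:gamma}, the epoch learns enough to bring it down. If it is smaller, it can at most grow by a factor $\sqrt2$.

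We need four lemmas. The first says that the flagged jumps cover all directions.

\begin{lemma}\label{lem:flag}
Let $I$ be the set of rounds flagged by \texttt{Flag}$(n)$. With probability at least $0.98$, we have $w_tw_t^\top\preceq2d^2\sum_{i\in I}w_iw_i^\top$ for all $t\le n$.
\end{lemma}

\begin{proof}
We analyze the routine without the cap $J$, and then show that the cap is not reached. Among $j$ i.i.d.\ vectors, choose uniformly an index set that forms a spanner. By exchangeability, a given index is chosen with probability at most $d/j$.

So with probability at least $1-2n_0d/n\ge0.99$, some spanner of $w_1,\dots,w_n$ lies in the range $n_0<t\le n-n_0$. Fix a vector $g$, and let $H$ be the maximum of $|g^\top w_t|$ over this range. Then $|g^\top w_t|\le dH$ for all $t\le n$. The final $W$ dominates $w_tw_t^\top$ throughout the range, so
\[
H^2\le g^\top Wg\le\frac{d\,(dH)^2}{2d^3}+\sum_{i\in I}(g^\top w_i)^2 .
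\]
Hence $H^2\le2\sum_{i\in I}(g^\top w_i)^2$, which gives the stated inequality.

Call $w_t$, $t>n_0$, \emph{ordinary} if it is a combination of the $b_i$ with coefficients in $[-d,d]$. It is ordinary whenever some spanner of $w_1,\dots,w_{n_0},w_t$ omits the index $t$. The expected number of non-ordinary increments is therefore at most $dn/(n_0+1)\le200d^2$. With probability at least $0.99$ there are at most $2\cdot10^4d^2$ of them.

Let $W'\preceq W$ consist of the initial matrix and the ordinary flags so far. In the coordinates given by $(b_i)$, it starts at $1/(2d^3)$ times the identity, and ordinary vectors have squared length at most $d^3$. Each ordinary flag has $w_tw_t^\top\not\preceq W'$, so it at least doubles $\det W'$. After $j$ such flags, $2^j\le(1+2d^6j)^d$. This forces $j\le20d^2$, and the total stays below $J$.
\end{proof}

The next two lemmas pass from one $\Delta$ to all $\Delta$ without any upper tail bound. Lemma~\ref{lem:uniform} is a simple seminorm version of the floating-body inclusions of \cite{guedon,hlo}. Lemma~\ref{lem:smallball} is the leave-one-out argument of smoothed analysis \cite{sst}.

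\begin{lemma}\label{lem:uniform}
Let $S_0,\dots,S_M$ be i.i.d.\ random seminorms on a space of dimension $D$. With probability at least $1-2D/(M+1)$, we have $\med S_0(\Delta)\le D\max_{1\le i\le M}S_i(\Delta)$ for all $\Delta$.
\end{lemma}

\begin{proof}
Each $S_i$ is the support function of a compact symmetric set of linear functionals. A spanner of the union of these sets draws on at most $D$ of them. Every other index $i$ satisfies $S_i\le D\max_{j\ne i}S_j$ pointwise. By exchangeability, the inequality $S_0\le D\max_{i\ge1}S_i$ fails with probability at most $D/(M+1)$. By Markov's inequality, its conditional failure probability given $S_1,\dots,S_M$ is below $1/2$ with the stated probability. In that case, for each $\Delta$, the inequality can hold together with $S_0(\Delta)\ge\med S_0(\Delta)$, an event of probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:smallball}
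Let $\Lambda$ be a norm on a space of dimension $D$. Let $\psi_1,\dots,\psi_D$ be independent random linear functionals such that $\P(|\psi_l(\Delta)|\le a\Lambda(\Delta))\le\delta/D$ for each $l$ and $\Delta\ne0$. With probability at least $1-\delta$, we have $a\Lambda(\Delta)\le\sum_l|\psi_l(\Delta)|$ for all $\Delta$.
\end{lemma}

\begin{proof}
Using only $(\psi_j)_{j\ne l}$, choose $\Delta_l$ in their common kernel with $\Lambda(\Delta_l)=1$. With probability at least $1-\delta$, all $|\psi_l(\Delta_l)|$ exceed $a$. Then the $\Delta_l$ form a basis and $\Delta=\sum_l\Delta_l\,\psi_l(\Delta)/\psi_l(\Delta_l)$. Apply the triangle inequality.
\end{proof}

The last lemma says that any $d$ consecutive rounds of a burst see the whole effect of a jump.

\begin{lemma}\label{lem:orbit}
For $A\in\cA_d$, $w\in\R^d$ and $0\le i\le m_0$, we have $\sum_{j\ge1}\|\Delta C^jw\|\lesssim\max_{i<j\le i+d}\|\Delta C^jw\|$.
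\end{lemma}

\begin{proof}
By Cayley--Hamilton, a window of $d$ consecutive terms of $(\Delta C^jw)_j$ is shifted forward by the companion matrix $\Gamma$ of the characteristic polynomial of $C$. These matrices form a compact set, with eigenvalues in $[1/(2+L),q]$. So $\|\Gamma^{-1}\|$ and $\sum_j\|\Gamma^j\|$ are uniformly bounded.
\end{proof}

\subsection{Main Analytical Step: Proof of Theorem~\ref{thm:upper}}

The true matrix has residuals at most $\bar\eta$, so the fit does too. Therefore $|e_s^\top(\hat A-A)e_s|\le4\bar\eta$ for all past $s$. Since $\cA_d$ is bounded, in epoch $k$ we have, on every sample path,
\begin{equation}\label{eq:fit}
\|C(\hat A)-C\|\lesssim1/\kappa_k,\qquad\kappa_{k+1}\ge\kappa_k,\qquad\rho_{k+1}^2\le2\rho_k^2 .
\end{equation}
Let $M$ be the least power of two with $M\ge200D$. Let $k_0=k_0(d)$ be such that $n\ge M$ and $n_0\ge m_0$ in all epochs $k\ge k_0$.

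\begin{proposition}\label{prop:epoch}
For each $B$ there is a constant $K_B$ with the following property. If $k\ge k_0$ and $\|\bar e_{2^k-1}\|\le B$, then, conditionally on the past, $\rho_{k+1}^2\le K_B\,\gamma_A(2^k/M)$ with probability at least $7/8$.
\end{proposition}

\begin{proof}
Condition on the past and let constants depend on $B$. Renumber the epoch's rounds $1,\dots,n$, and restart $e^\circ$ from zero at its beginning. Put $\rho=\max\{1,\rho_k\}$ and $n'=n/M$. Let $P$ be the set of probed rounds. It depends only on the increments, and $|P|\le(J+1)m_0$. Define
\[
V(\Delta)=\max_{t\le n}|e_t^\top\Delta e_t|,\qquad\Lambda(\Delta)=\rho\max_{t\le n}\|\Delta e_t^\circ\|+\rho^2\|\Delta\| .
\]

\emph{Step 1: flagged jumps have typical neighbors.} We claim that, with probability at least $0.99$,
\begin{equation}\label{eq:typical}
\max_t\|w_t\|\lesssim\sqrt n,\qquad\max_{0\le i<M}\|e^\circ_{in'}\|\lesssim1,\qquad
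\sum_{i\in I}\Big(\|e^\circ_{i-1}\|+\sum_{1\le j<m_0}\|w_{i+j}\|\Big)\lesssim1 .
\end{equation}
This follows from Markov's inequality once the relevant expectations are bounded. We have $\E\max_t\|w_t\|^2\le n\tr\Sigma$ and $\E\|e^\circ_t\|\lesssim1$. Also $w_{i+j}$ is independent of $\{i\in I\}$, and $|I|\le J$.

For $e^\circ_{i-1}$, let $\pi_t=\P(t\in I\mid w_1,\dots,w_{t-1})$. The matrix $W$ only grows, so $\pi_t$ is pathwise nonincreasing for $t>n_0$. Moreover $\sum_t\E\pi_t\le J$. When $t-j>n_0$, we have $\E[\pi_t\|w_{t-j}\|]\le\E\pi_{t-j}\,\E\|w_1\|$. For each $j$ there are at most $j$ other values $t>n_0$. Hence
\[
\E\sum_{i\in I}\|e^\circ_{i-1}\|\le\sum_{j\ge1}q^j\sum_{t>\max\{n_0,j\}}\E[\pi_t\|w_{t-j}\|]\le\sum_{j\ge1}q^j(J+j)\,\E\|w_1\|\lesssim1 .
\]
This proves the claim. Next,
\[
\bar e_t-e_t^\circ=C(\hat A)(\bar e_{t-1}-e^\circ_{t-1})+(C(\hat A)-C)(e^\circ_{t-1}+w_t).
\]
On the event \eqref{eq:typical}, this and \eqref{eq:fit} give
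\begin{equation}\label{eq:close}
\max_t\|\bar e_t-e_t^\circ\|\lesssim1+\sqrt n/\kappa_k\lesssim\rho .
\end{equation}
With probability at least $0.99$ we also have $\max_{t\in P}\|\xi_t\|\lesssim1$, and then $\max_t\|e_t-e^\circ_t\|\lesssim\rho$.

\emph{Step 2: the available signal.} Split the epoch into $M$ blocks of length $n'$, and let $e^{(i)}$ be $e^\circ$ restarted from zero in block $i$. The seminorms $\max_tN_\rho(\cdot,e_t^{(i)})$, with $t$ ranging over block $i$, are i.i.d. By Lemma~\ref{lem:uniform}, with probability at least $0.99$ their maximum is at least $s_A(n',\rho)\|\Delta\|/D$ for all $\Delta$. By Step 1, the points $e_t^{(i)}$, $e_t^\circ$ and $e_t$ lie within $O(\rho)$ of one another. So \eqref{eq:N} gives
\begin{equation}\label{eq:available}
s_A(n',\rho)\|\Delta\|\lesssim\max_tN_\rho(\Delta,e_t)\lesssim V(\Delta)+\Lambda(\Delta)\qquad\text{for all }\Delta .
\end{equation}

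\emph{Step 3: if $\rho_k\ge1$, the probes collect $\Lambda$.} Condition on increments that satisfy \eqref{eq:typical} and the conclusion of Lemma~\ref{lem:flag}. Then
\[
\max_t\|\Delta e_t^\circ\|\le\sum_{j\ge1}\max_t\|\Delta C^jw_t\|\lesssim\sum_{i\in I}\sum_{j\ge1}\|\Delta C^jw_i\| .
\]
By \eqref{eq:typical} and \eqref{eq:close}, $\bar e_{i+j}=C^{j+1}w_i+O(\rho)$ for $i\in I$ and $0\le j<m_0$. Partition $P$ into $P_1,\dots,P_D$ according to $\lfloor t/d\rfloor$ modulo $D$. Every burst, including the initial one, contains $d$ consecutive rounds of each $P_l$. Lemma~\ref{lem:orbit} therefore gives, for each $l$ and all $\Delta$,
\begin{equation}\label{eq:cover}
\Lambda(\Delta)\lesssim\max_{t\in P_l}\big(\rho\|\Delta\bar e_t\|+\rho^2\|\Delta\|\big).
\end{equation}
Within the epoch, $\bar e$ does not depend on the probes. Hence the functionals
\[
\psi_l(\Delta)=\sum_{t\in P_l}(\bar e_t+\rho\xi_t)^\top\Delta(\bar e_t+\rho\xi_t)=\sum_{t\in P_l}e_t^\top\Delta e_t
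\]
are independent. By \eqref{eq:cover}, $\psi_l(\Delta)$ has variance $\sum_{t\in P_l}(4\rho^2\|\Delta\bar e_t\|^2+2\rho^4\|\Delta\|^2)\gtrsim\Lambda(\Delta)^2$.

The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $p$ of degree at most two in Gaussian variables satisfies $\P(|p|\le\epsilon(\E p^2)^{1/2})\le K_0\sqrt\epsilon$, with $K_0$ absolute. So Lemma~\ref{lem:smallball} applies with $\delta=0.01$ and a constant $a$. With probability at least $0.99$, we get $\Lambda\lesssim\sum_l|\psi_l|\le|P|\,V\lesssim V$.

\emph{Step 4: conclusion.} The failure probabilities add up to at most $0.06$. If $\rho_k\ge1$, Step 3 and \eqref{eq:available} give
\[
1+s_A(n',\rho)\lesssim\kappa_{k+1}.
\]
If $\rho_k<1$, then $\rho=1$ and $\Lambda(\Delta)\lesssim\sqrt n\|\Delta\|\le\kappa_k\|\Delta\|$, so \eqref{eq:available} gives the same inequality. Together with \eqref{eq:fit}, this yields
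\[
\rho_{k+1}^2\lesssim\min\Big\{\rho^2,\ \frac{n'}{(1+s_A(n',\rho))^2}\Big\}\le\gamma_A(n').
\]
For the last step, take any candidate $\rho'$ in \eqref{eq:gamma}. Use the first term if $\rho'\ge\rho$. Otherwise use the second term and the monotonicity of $s_A$ in $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\kappa(t)$ be the value of $\kappa_k$ in force in round $t$. It is nondecreasing and is fixed before $w_t$ is drawn. Since $\|\bar e_t\|^2\lesssim\sum_{s\le t}q^{t-s}\|w_s\|^2$, we have
\begin{equation}\label{eq:weighted}
\E\big[\kappa(t)^{-2}\|\bar e_{t-1}\|^2\big]\lesssim\sum_{s<t}q^{t-s}\,\E\kappa(s)^{-2}.
\end{equation}
With $p_t=e_t-\bar e_t$, we can write $u_t=(C(\hat A)-C)(\bar e_{t-1}+w_t)+p_t-Cp_{t-1}$. Each epoch has $O(1)$ probes. So \eqref{eq:fit} and \eqref{eq:weighted} give
\[
U_T\lesssim\sum_{2^k\le T}\E\rho_k^2 .
\]

Taking $t=2^k$ in \eqref{eq:weighted} gives $\E[\rho_k^2\|\bar e_{2^k-1}\|^2]\le K(\E\rho_{k-1}^2+2^kq^{2^{k-1}})$, with $K$ independent of $B$. For $k\ge k_0$, apply Proposition~\ref{prop:epoch}, and use $\rho_{k+1}^2\le2\rho_k^2$ whenever its hypothesis or its conclusion fails:
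\[
\E\rho_{k+1}^2\le K_B\gamma_A(2^k/M)+\tfrac14\E\rho_k^2+2KB^{-2}\big(\E\rho_{k-1}^2+2^kq^{2^{k-1}}\big).
\]
Choose $B^2=8K$, sum over $k$, and absorb the two recursive terms. As $\rho_k^2\le2^k$, the epochs $k\le k_0$ contribute $O(1)$. Proposition~\ref{prop:reduce} completes the proof.
\end{proof}

\section{Related Works}

\subsection{Online Algorithms with Switching Costs}
With known hitting costs, optimal competitive ratios for strongly convex losses are given in \cite{goel}; see \cite{zhang} for recent work. The optimal policy for martingale minimizers is due to \cite{bmw24}, and our Proposition~\ref{prop:reduce} rests on its recursion. The closest work is \cite{scale}, which introduced the model and holds the best earlier bounds that we know of. It also states an $\Omega(\sqrt T)$ lower bound for interpolation rules with a prescribed estimation error. That argument uses the instance $A=0$, so it does not constrain the minimax regret over $\cA_r$ for $r\ge1$.

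\paragraph{\textit{Key Distinction}} Our bounds depend on the whole drift law, and our lower bounds cover all algorithms. For random-walk drift, every rate in Table~\ref{tab} is polynomially below the corresponding bound of \cite{scale}.

\subsection{Learning in Control}
Regret that is quadratic in the model error is a known feature of certainty equivalence \cite{mania}. The dichotomy in our lower bounds, that a learner either deviates from the optimal controller or fails to identify it, follows \cite{sf}. Control from bandit feedback is studied in \cite{ck,ph}, and \cite{ph} uses spanners for exploration. Our estimator is of set-membership type; see \cite{li} for its history and for rates under bounded random disturbances.

\paragraph{\textit{Key Distinction}} Adversarial noise cannot be averaged out. Accuracy is governed by the most extreme measurements, and these need not concentrate.

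\subsection{Online Learning and Random Geometry}
Diverse contexts can replace exploration in stochastic contextual bandits \cite{bastani,hao}. \texttt{Flag} is a warm-started relative of online row sampling \cite{cmp}. The fact that a heavy-tailed sample reaches its quantiles in all directions at once is studied in \cite{guedon,hlo}.

\paragraph{\textit{Key Distinction}} Here a nonsingular covariance does not make exploration free. Its price depends on both the size and the direction of rare jumps, and the optimal player times its probes to those jumps.

\section{Concluding Remarks}
The optimal controller for a known cost ignores the drift law, but the price of learning the cost depends sharply on it. For full-rank costs, \eqref{eq:gamma} gives that price for every law with finite, nonsingular covariance, up to one logarithm. Our upper bounds also hold for random bounded noise, while our lower bounds use adversarial noise. We leave open the analogous characterizations for zero-mean noise, for dependent increments, and for rank-deficient costs under a general law.

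\appendix

\section{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

If some $e_t$ is not square integrable, both $\regret_T$ and $U_T$ are infinite. Assume otherwise. As in \cite{bmw24}, let $C_{T+1}=I$ and $C_t^{-1}=2I+A-C_{t+1}$. These matrices are functions of $A$ and satisfy $I\preceq C_t^{-1}\preceq(2+L)I$. For $t\le T$ they have norm at most $q$ on the range of $A$, and they are the identity on its kernel. Put $\tilde u_t=e_t-C_tz_t$. Since $x_t-x_{t-1}=e_t-z_t$, completing the square gives
\[
e_t^\top Ae_t+\|x_t-x_{t-1}\|^2+e_t^\top(I-C_{t+1})e_t=\tilde u_t^\top C_t^{-1}\tilde u_t+z_t^\top(I-C_t)z_t .
\]
Take expectations and telescope. Twice the expected cost equals $\sum_t\E\,\tilde u_t^\top C_t^{-1}\tilde u_t+\sum_t\tr((I-C_t)\Sigma)$. Hence $\regret_T\asymp\sum_t\E\|\tilde u_t\|^2$.

Let $z'_t$ be the projection of $z_t$ onto the range of $A$. From $C_t-C=C_tC(C_{t+1}-C)$ we get $\|u_t-\tilde u_t\|\le q^{T+1-t}\|z'_t\|$. Both recursions in
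\[
z_{t+1}=Cz_t+u_t+w_{t+1}=C_tz_t+\tilde u_t+w_{t+1}
\]
contract on the range. So $\E\|z'_t\|^2\lesssim1+\min\{U_T,\regret_T\}$, and the first claim follows.

For orthonormal eigenpairs $(a_i,g_i)$ of $A$ and $(a'_j,g'_j)$ of $A'$, and any function $f$,
\[
\|f(A)-f(A')\|^2=\sum_{i,j}(f(a_i)-f(a'_j))^2(g_i^\top g'_j)^2 .
\]
The second claim follows because $c$ is bi-Lipschitz on $\{0\}\cup[\mu,L]$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\cB$ contain the closed ball of radius $h$ about $A_c$. Fix $A\in\cB$ and $n\le T$, and put $\rho^2=\gamma_A(n)/2\in(0,n]$. By \eqref{eq:gamma}, $1+s_A(n,\rho)\le\sqrt n/\rho$. So some $\Delta$ with $\|\Delta\|=1$ satisfies
\begin{equation}\label{eq:hidden}
\P\Big(\max_{t\le n}N_\rho(\Delta,e_t^\circ)\le\sqrt n/\rho\Big)\ge\tfrac12 .
\end{equation}
For a small constant $a\le\min\{h,2\bar\eta\}$, set
\[
\epsilon=a\rho/\sqrt n,\qquad A_1=A+(\epsilon/h)(A_c-A),\qquad A_2=A_1+\epsilon\Delta .
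\]
Both matrices lie in $\cB$ by convexity. Run any algorithm on both, with the same increments and the same internal randomness. In run 1 the noise is zero. In run 2 it is $-\frac\epsilon2e_t^\top\Delta e_t$, clipped to $[-\bar\eta,\bar\eta]$. Write $U^{(1)},U^{(2)}$ for the two values of $U_n$. If $U^{(1)}\ge a^2\rho^2$ we are done, so assume the opposite.

In run 1,
\[
e_t-e_t^\circ=C(A_1)(e_{t-1}-e^\circ_{t-1})+(C(A_1)-C(A))(e^\circ_{t-1}+w_t)+u_t^{(1)} .
\]
Therefore $\E\sum_{t\le n}\|e_t-e_t^\circ\|^2\lesssim\epsilon^2n+U^{(1)}\le2a^2\rho^2$. For small $a$, we get $\max_{t\le n}\|e_t-e_t^\circ\|\le\rho$ with probability at least $3/4$. By \eqref{eq:N} and \eqref{eq:hidden}, with probability at least $1/4$ we have $\epsilon|e_t^\top\Delta e_t|\le a\le2\bar\eta$ for all $t\le n$.

Let $G_t$ be the event that $\epsilon|e_s^\top\Delta e_s|\le2\bar\eta$ for all $s<t$ in run 1. For $t\le n$ it has probability at least $1/4$, and it is independent of $w_t$. On $G_t$ the two runs have received the same feedback, so they share $z_t$ and $e_t$. Thus
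\[
U^{(1)}+U^{(2)}\ge\frac12\sum_{t\le n}\E\big[\mathbf 1_{G_t}\|(C(A_1)-C(A_2))z_t\|^2\big]\ge\frac n8\lambda_{\min}(\Sigma)\|C(A_1)-C(A_2)\|^2\gtrsim a^2\rho^2 .
\]
Since $U_T\ge U_n$, Proposition~\ref{prop:reduce} completes the proof.\qed

\section{Full-Rank Case Studies}\label{app:cases}

\begin{lemma}\label{lem:fresh}
Let $A\in\cA_d$ and let $E\subseteq\R^d$ satisfy $F(E)\ge4/n$. With probability greater than $1/2$, some $t\le n$ has $w_t\in E$ and $\|e_t^\circ-Cw_t\|\lesssim1$.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $0.9$ at least half of the rounds have $\|e^\circ_{t-1}\|\le K$. This condition is decided before $w_t$ is drawn. So the probability that the first $\lceil n/2\rceil$ such rounds exist and all miss $E$ is at most $e^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iso}}

\emph{Upper bound.} For $\|\Delta\|=1$ we have $\|C\Delta C\|\asymp1$. Hence, for a constant $a\in(0,1)$, the inequality $|\omega^\top C\Delta C\omega|\ge a$ holds on a fraction at least $a$ of the unit sphere: take a cap around an extreme eigenvector. For $an\ge4$, apply Lemma~\ref{lem:fresh} to the vectors with direction in this cap and length at least $Q(an/4)$. This gives $1+s_A(n,0)\gtrsim1+Q(an/4)^2$, which is trivial for smaller $n$. So
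\[
\gamma_A(n)\lesssim\min\big\{n^{1/3},\ n(1+Q(an/4)^2)^{-2}\big\}.
\]
Fix $b\ge1$. The dyadic $n\le b^3$ contribute $O(b)$ to the bound of Theorem~\ref{thm:upper}. For $n>b^3$ we have $n^{1/3}\le n/b^2$, and so $\gamma_A(n)\lesssim n(b+Q(an/4)^2)^{-2}$. As $Q$ is monotone, these terms sum to $O(1+\sum_{t\le T}(b+Q(t)^2)^{-2})$.

\emph{Lower bound.} Choose $A_c$ and $h>0$ such that $A_c+\theta I\in\cB$ for $\theta\in[0,h)$, and draw $\theta$ uniformly. Let $H_t=\max_{s\le t}\|e_s\|$. In round $t$, take the coarsest dyadic partition of $[0,h)$ whose cell length $\delta_t$ satisfies $\delta_tH_t^2\le2\bar\eta$. Report the hitting cost that corresponds to the left endpoint of the cell containing $\theta$. This noise is admissible, and $\delta_t\gtrsim(1+H_t^2)^{-1}$.

The partition is determined by the player's actions. By induction, $\theta$ is uniform on its current cell, given that cell and everything the player knows. Since $|c'|\gtrsim1$ on $[\mu,L]$, computing variances in an eigenbasis of $A_c$ shows that the conditional expectation of $\|u_t\|^2$ is at least a constant times $\delta_{t-1}^2\|z_t\|^2$. Let $U$ be the average of $U_T$ over $\theta$. Averaging over $w_t$ gives
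\[
U\gtrsim\sum_{t\le T}\E(1+H_{t-1}^2)^{-2}.
\]
Now $H_t\lesssim\max_{s\le t}(\|w_s\|+\|u_s\|)$. Each of the events $\max_{s\le t}\|w_s\|\le Q(4t)$ and $\sum_{s\le T}\|u_s\|^2\le4U$ has probability at least $3/4$. Hence $U\gtrsim\sum_{t\le T}(1+U+Q(4t)^2)^{-2}$. By monotonicity of $Q$, the choice $b=1+U$ shows that $\Phi_T\lesssim1+U$.\qed

\subsection{Proof of Corollary~\ref{cor:product}}

By independence and symmetry, every unit vector $g$ satisfies $\P(|g^\top w_1|\ge x)\gtrsim x^{-\alpha}$ for $x\ge1$. Take $g$ along the longest row of $\Delta C$ and apply Lemma~\ref{lem:fresh}. For large $n$ this gives $s_A(n,\rho)\gtrsim\rho n^{1/\alpha}+\rho^2$. Hence $\gamma_A(n)\lesssim n^{\min\{1/2-1/\alpha,1/3\}}$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $A=\mu I$ and let $\Delta$ be supported on the entries $(1,2)$ and $(2,1)$. Choose $\alpha'\in(2,\alpha)$ with $1-2/\alpha'>1/2-1/\alpha$. The coordinates of $e_t^\circ$ are independent and have bounded moments of order $\alpha'$. So $\E|(e_t^\circ)^\top\Delta e_t^\circ|^{\alpha'}\lesssim1$. Also $\max_{t\le n}\|e_t^\circ\|\lesssim\max_{t\le n}\|w_t\|$. Union bounds give $s_A(n,\rho)\lesssim n^{1/\alpha'}+\rho n^{1/\alpha}+\rho^2$. Therefore
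\[
\gamma_A(n)\gtrsim\min\{n^{1-2/\alpha'},\ n^{1/2-1/\alpha},\ n^{1/3}\},
\]
and Theorem~\ref{thm:lower} applies.\qed

\subsection{Proof of Proposition~\ref{prop:cauchy}}

Fix finitely many points $p_j\in\R^d$ at which the values of a polynomial of degree at most two determine its coefficients. This remains true, with uniform constants, if each point moves by at most a small $a>0$. Call the balls of radius $a\ell$ about $\ell p_j$ the \emph{targets of scale $\ell$}. If $g_j$ lies in the $j$th target for every $j$, then considering the polynomial $p\mapsto(e+\ell p)^\top\Delta(e+\ell p)$ gives
\begin{equation}\label{eq:targets}
N_\ell(\Delta,e)\lesssim\max_j|(e+g_j)^\top\Delta(e+g_j)|\qquad\text{for all }e,\Delta .
\end{equation}
Suppose that $\ell\ge1$, $\|e\|\lesssim\ell$ and $I/(2+L)\preceq G\preceq I$. The lower bound on the density of $F$ gives
\begin{equation}\label{eq:hit}
\P\big(G(e+w_1)\text{ lies in a given target}\big)\gtrsim\ell^{-\alpha}.
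\end{equation}

Choose $0<\alpha_1<\alpha<\alpha_2$ with $\chi:=\max\{1,2/\alpha_1\}<4/\alpha_2$. The sequence $\|\bar e_t\|$ is dominated by the finite stationary ergodic sequence $\sum_{j\ge0}q^j\|w_{t-j}\|$, where the increments are extended to negative times. So almost surely, in every late epoch, at least half of the rounds have $\|\bar e_{t-1}\|\le K$.

In an epoch of length $n$, take $\ell=n^{1/\alpha_2}$. By \eqref{eq:hit}, the number of visits of $\bar e$ to a given target during $n/2$ such rounds dominates a binomial variable with mean $\gtrsim n^{1-\alpha/\alpha_2}$. By the Chernoff bound and Borel--Cantelli, in all late epochs each target is visited more than $(J+1)m_0$ times. So it is visited in an unprobed round. Now \eqref{eq:targets} with $e=0$ gives $\kappa_k\gtrsim2^{2k/\alpha_2}$ for all large $k$.

The strong law for $\|w_t\|^{\min\{2,\alpha_1\}}$ gives $\sum_{t\le n}\|w_t\|^2=O(n^\chi)$ almost surely. The sum of $\|\xi_t\|^2$ over the probes of epoch $k$ is $O(k^2)$ almost surely. Use \eqref{eq:fit} and the formula for $u_t$ in the proof of Theorem~\ref{thm:upper}. Epoch $k$ then contributes $O(k^22^{k(\chi-4/\alpha_2)})$ to $\sum_t\|u_t\|^2$, which is summable. Finally, $e_t-e_t^\circ=C(e_{t-1}-e^\circ_{t-1})+u_t$ and $C$ is a strict contraction. No information from the probes was used.\qed

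\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\subsection{Upper Bound}

\emph{The algorithm.} Run stages $m=1,2,4,\dots$, with $\ell=m^{1/\beta}$, so that $\ell^2\le m\le\ell^4$. At the start of a stage, let $\hat A$ minimize the largest past residual over $\cA_r$. Let $\hat\Pi$ and $\Pi$ be the projections onto $\ker\hat A$ and $\ker A$. Put
\[
\lambda=\frac{1-q}{2\ell^2},\qquad G=C(\hat A)-\lambda\hat\Pi,\qquad\bar e_t=G(\bar e_{t-1}+w_t),\qquad e_t=\bar e_t+h_t .
\]
The offset $h_t$ starts at $0$, visits the points $(m/\ell)\nu_i$ for an orthonormal basis $(\nu_i)$ of $\ker\hat A$, and returns to $0$. Each leg is a straight line traversed at constant speed in $m$ rounds. At each point $(m/\ell)\nu_i$, the offset waits until $\bar e$ has visited each target of scale $\ell$ in turn. If $\alpha>4$, each wait for a target is replaced by one \emph{forced} round that sets $\bar e_t$ to the center of the target.

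The first stage with $m\ge T^{\beta/(2\beta-2)}$ is final. It uses $h_t=0$ and $\lambda=(1-q)/(2m)$, and runs to the end.

\emph{Accuracy.} We claim that at the start of stage $m$, on every sample path,
\begin{equation}\label{eq:invariant}
\|\hat A-A\|\lesssim\ell^{-2},\qquad\theta_m:=\|\hat\Pi-\Pi\|\lesssim1/m .
\end{equation}
Let $\hat A'=A+\Delta$ be the fit after stage $m$. By \eqref{eq:targets}, $N_\ell(\Delta,(m/\ell)\nu_i)\lesssim1$ for each $i$. So $\|\Delta\|\lesssim\ell^{-2}$ and $\|\Delta\hat\Pi\|\lesssim1/m$. The kernels have equal dimension, so
\[
\frac{\mu\,\theta_{2m}}{\sqrt2}\le\|\hat A'\Pi\|=\|\Delta\Pi\|\le\|\Delta\hat\Pi\|+\|\Delta\|\theta_m\lesssim\frac1m+\frac{\theta_m}{\ell^2}.
\]
Since $\ell\to\infty$, the sequence $m\theta_m$ is bounded. This proves \eqref{eq:invariant}.

\emph{Cost of a non-final stage.} We have $\|G-C\|\lesssim\ell^{-2}$ and $\|(I-C)\hat\Pi\|=\|(I-C)(\hat\Pi-\Pi)\|\lesssim1/m$. So $\|h_t-Ch_{t-1}\|\lesssim1/\ell$, and every unforced round satisfies
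\begin{equation}\label{eq:stagecost}
\|u_t\|^2\lesssim\ell^{-4}\|\bar e_{t-1}+w_t\|^2+\ell^{-2}.
\end{equation}
In such a round, $\E[\|\bar e_t\|^2\mid\text{past}]\le(1-\lambda)\|\bar e_{t-1}\|^2+\tr\Sigma$. Each wait ends with $\|\bar e\|\lesssim\ell$, and at most two legs separate consecutive waits. Hence each leg or wait starts with $\E\|\bar e\|^2\lesssim\ell^2$. Summing the drift inequality over its first $\tau$ rounds, for a bounded stopping time $\tau$, gives
\begin{equation}\label{eq:occupation}
\E\sum_{t\le\tau}\|\bar e_{t-1}\|^2\lesssim\ell^4+\ell^2\,\E\tau .
\end{equation}

Let $\alpha\le4$, and let $\tau$ be a truncated waiting time. For a large constant $B$, \eqref{eq:occupation} bounds the expected number of its rounds with $\|\bar e_{t-1}\|>B\ell$ by $\ell^2+\frac12\E\tau$. By \eqref{eq:hit}, the expected number of other rounds is $O(\ell^\alpha)=O(m)$. So $\E\tau\lesssim m$, and we may remove the truncation. If $\alpha>4$, a forced round has $\E\|u_t\|^2\lesssim\ell^2=m/\ell^2$.

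In both cases, \eqref{eq:stagecost} and \eqref{eq:occupation} show that the stage contributes $O(m/\ell^2)=O(m^{1-2/\beta})$ to $U_T$.

\emph{The final stage.} Here \eqref{eq:invariant} gives $\|u_t\|^2\lesssim\ell^{-4}\|(I-\hat\Pi)z_t\|^2+m^{-2}\|\hat\Pi z_t\|^2$. The first component contracts at rate $q$, so its squared norms sum to $O(\ell^2+T)$ in expectation. The second has $\E\|\hat\Pi z_t\|^2\lesssim m$. The stage therefore contributes $O(1+T/m)$. Summing over stages, with $m\asymp T^{\beta/(2\beta-2)}$,
\[
U_T\lesssim m^{1-2/\beta}+T/m\asymp T^{(\beta-2)/(2\beta-2)} .
\]

\subsection{Lower Bound}

Let $T$ be large and put $\theta=aT^{-\beta/(2\beta-2)}$, with $a>0$ small. Implied constants below do not depend on $a$. Let $g_\pm=(\cos\theta,\pm\sin\theta,0,\dots,0)^\top$ and $A_\pm=\mu(g_\pm g_\pm^\top+\Pi_0)$, where $\Pi_0$ projects onto coordinates $3,\dots,r+1$. Write $c=c(\mu)$.

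Run any algorithm on $A_+$ with zero noise, and let $(X_t,Y_t)$ be the first two coordinates of $e_t$. The hitting costs under $A_+$ and $A_-$ differ by $\mu\sin(2\theta)X_tY_t$. Let $\tau$ be the first time at which $2\mu\theta|X_tY_t|>\bar\eta$, and let $\sigma=\min\{\tau,T\}$. As in Appendix~\ref{app:lower}, clipped noise under $A_-$ produces the same actions through round $\sigma$. Let $U$ be the sum of the two values of $U_T$. We show that $U\gtrsim T\theta$, and we may assume that $U\le T\theta$.

For every $z$ we have $\|(C(A_+)-C(A_-))z\|^2\asymp\theta^2(z_1^2+z_2^2)$. So $\theta^2\,\E\sum_{t\le\sigma}(z_{t,1}^2+z_{t,2}^2)\lesssim U$. Define $\delta_t$ and $\delta'_t$ by
\[
X_t=c(X_{t-1}+w_{t,1})+\delta_t,\qquad Y_t=Y_{t-1}+w_{t,2}+\delta'_t .
\]
The matrix $C(A_+)$ is block diagonal, with leading $2\times2$ block $\mathrm{diag}(c,1)+O(\theta)$. The event $\{t\le\sigma\}$ is independent of $w_t$. Hence
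\begin{equation}\label{eq:Z}
Z:=\sum_{t\le\sigma}\big(\theta^2Y_{t-1}^2+\delta_t^2+(\delta'_t)^2\big)\quad\text{satisfies}\quad\E Z\lesssim U .
\end{equation}

\emph{The two matrices are rarely distinguished.} Let $S_t=\sum_{s\le t}w_{s,2}$ and $m=\lceil1/\theta\rceil$. Note that $\P(\|w_1\|>x)\lesssim x^{-\beta}$. With probability at least $0.9$,
\[
Z\lesssim T\theta,\qquad\max_{t\le T}\|w_t\|\lesssim T^{1/\beta},\qquad\max_{t\le T}|S_t|\lesssim\sqrt T .
\]
For $t\le\sigma$, some $s\ge0$ in $[t-m,t)$ has $Y_s^2\le Z/\theta$. On the above event, therefore,
\[
|Y_t|\le|Y_s|+|S_t-S_s|+\sqrt{mZ}\le K\sqrt T .
\]
Next, a union bound with conditioning on the past gives
\[
\P\big(\exists t\le\sigma:\ |Y_{t-1}|\le K\sqrt T,\ |Y_{t-1}w_{t,1}|>x\big)\lesssim x^{-\beta}T^{\beta/2-1}\,\E\sum_{t\le\sigma}Y_{t-1}^2\lesssim\frac{T^{\beta/2}}{x^\beta\theta}.
\]
So with probability at least $0.8$, all the bounds above hold and also $\max_{t\le\sigma}|Y_{t-1}w_{t,1}|\lesssim\sqrt T\,\theta^{-1/\beta}$.

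Now expand $X_t=\sum_{s\le t}c^{t-s}(cw_{s,1}+\delta_s)$. For the terms $\delta_sY_t$, use $|\delta_s|\le\sqrt Z$. For the terms $w_{s,1}Y_t$, use $|Y_t|\le|Y_{s-1}|+(t-s+1)(\max_j\|w_j\|+\sqrt Z)$. For all $t\le\sigma$ we obtain
\[
\theta|X_tY_t|\lesssim\sqrt T\,\theta^{1-1/\beta}+\theta T^{2/\beta}+T\theta^{3/2}\le a^{1-1/\beta}+a+a^{3/2},
\]
because $\beta/(2\beta-2)\ge\max\{2/\beta,2/3\}$ for $2<\beta\le4$. For small $a$ this rules out $\tau\le T$. Thus $\P(\tau>T)\ge0.8$.

\emph{Not distinguishing them is expensive.} Suppose that $\tau>T$, and consider a block of rounds $s+1,\dots,s+m\le T$. For $s\le t<s+m$,
\[
|Y_s+S_t-S_s|\le|Y_t|+\Big(m\sum_{j=s+1}^{s+m}(\delta'_j)^2\Big)^{1/2}.
\]
So the block contributes at least $\frac12m^{-2}\min_x\sum_{s\le t<s+m}(x+S_t)^2$ to $Z$. Over disjoint blocks these lower bounds are i.i.d., and they depend only on the increments. By Donsker's theorem they converge in law to $\frac12\Sigma_{22}\min_x\int_0^1(x+B_u)^2\,du$, where $B$ is a Brownian motion. This limit is almost surely positive. For large $T$, their sum over $\lfloor T/m\rfloor$ blocks is therefore $\gtrsim T\theta$ with probability at least $0.9$.

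With probability at least $0.7$, this event and $\{\tau>T\}$ both occur. So $\E Z\gtrsim T\theta$, and \eqref{eq:Z} gives $U\gtrsim T\theta=aT^{(\beta-2)/(2\beta-2)}$. Proposition~\ref{prop:reduce} completes the proof.\qed

\end{document}
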